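\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\SD}{\widehat{\Sigma}^{\mathcal D}}
\newcommand{\SuD}{\widehat{\Sigma}_{u}^{\mathcal D}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hLam}{\widehat{\Lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\col}{\mathrm{col}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof and a Correction of the Double-POET Rates for Global and National Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
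\maketitle

\begin{abstract}
Double-POET estimates a large volatility matrix by extracting global factors, then national factors, and then thresholding the remainder. The main theorem of Choi and Kim (2023) makes five assertions about its convergence rates. We derive four of them from one elementary matrix lemma, under weaker assumptions and with rates that are never slower and are faster for weak factors. The remaining assertion, on the inverse of the full estimator, is false as stated. We give a Gaussian model that meets every hypothesis and in which this inverse is inconsistent. The same lemma yields a corrected bound, which recovers the stated rate whenever the angle between the global and national loading spaces stays away from zero.
\end{abstract}

\section{Introduction}

Latent factor models make it possible to estimate a covariance matrix whose dimension exceeds the sample size. A standard method is the POET estimator of \citet{FLM13}, which keeps the leading principal components and thresholds what is left. International stock returns also contain factors that act within a single country. For such data, \citet{CK23} introduced Double-POET, which adds a principal component step inside each country. It was later used as a building block by \citet{CK24}.

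Theorem 3.1 of \citet{CK23} gives the convergence rates of Double-POET. At each factor level, its proof compares the eigenvectors of three matrices: the sample covariance, the population covariance, and the low-rank component. The comparisons rest on the $\ell_\infty$ perturbation theorem of \citet{FWZ18}. The proof then applies the Sherman--Morrison--Woodbury formula twice, and it splits the relative Frobenius error of the factor components into twelve blocks.

This paper gives a shorter argument, which compares the estimated loadings directly with the true ones. One deterministic lemma describes a single principal component step, and we apply it once at each level. The only perturbation result we quote is Weyl's inequality. Population eigenvectors, gaps between the leading eigenvalues, the Woodbury formula and the block decomposition are all avoided. The argument also lowers the exponent $5/2$ in the weak-factor rates to $1$.

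We do not prove the original rate for the inverse of the full estimator under the original hypotheses, because it does not hold. Theorem \ref{thm:counter} is a counterexample. Theorem \ref{thm:main} gives a bound that is valid under those hypotheses, together with all the other assertions. As is customary, the thresholding constant is taken sufficiently large; Remark \ref{rem:constant} makes this precise.

Several ingredients are borrowed. Rearranging the sample eigenvalue equation is the starting point of \citet{BN02} and \citet{Bai03}, and our matrix $H$ is one of the rotations in the simplified proofs of \citet{BN20}. The closest result to the first part of our lemma is Theorem 4.2 of \citet{CTP19}, a row-wise bound for eigenvectors. We use their device of absorbing the error term, but apply it to loadings, for which $H$ is nearly orthogonal by a one-line identity. The second part of the lemma is an argument in the style of \citet{DK70}. The thresholding step follows \citet{BL08} and \citet{RLZ09}, and the expansion used for the relative Frobenius norm follows \citet{FFL08,FLM13}.

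Section \ref{sec:model} recalls the model and the estimator. Section \ref{sec:asymp} states the rates and the counterexample, and Section \ref{sec:concl} concludes. Appendix \ref{app} contains the proofs.

\section{Model Setup and Estimation Procedure}\label{sec:model}

We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for the operator, Frobenius and entrywise maximum norms. The largest $\ell_1$ norm of a row is $\|A\|_\infty$, and the largest Euclidean norm of a row is $\|A\|_{2,\infty}$. For symmetric $A$, we have $\|A\|\le\|A\|_\infty$, and $\lambda_i(A)$ denotes the $i$th largest eigenvalue. Weyl's inequality states that $|\lambda_i(A+N)-\lambda_i(A)|\le\|N\|$ for symmetric $A$ and $N$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{norms}
\|NUQ\|_{2,\infty}\le\|N\|_\infty\|U\|_{2,\infty}\|Q\|,\qquad
\|UW'\|_{\max}\le\|U\|_{2,\infty}\|W\|_{2,\infty}.
\end{equation}
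The column space of $A$ is $\col(A)$. The notation $a\lesssim b$ means that $a\le Cb$ with $C$ independent of $p$, $T$ and the group index.

\subsection{Multi-Level Factor Model}

There are $p$ assets in $J$ known groups of sizes $p_1,\dots,p_J$, and we observe
\[
y_t=BG_t+\Lambda F_t+u_t,\qquad t=1,\dots,T.
\]
Here $B$ is $p\times k$, and $\Lambda=\diag(\Lambda^1,\dots,\Lambda^J)$ has blocks of size $p_j\times r_j$. The numbers $k$ and $r_j$ are known and bounded. The vectors $G_t$, $F_t$ and $u_t$ are mutually uncorrelated, and the first two have identity covariance. Hence $y_t$ has covariance
\[
\Sigma=BB'+\Lambda\Lambda'+\Sigma_u .
\]
For a fixed $q\in[0,1)$, the sparsity of $\Sigma_u=(\sigma_{u,ij})$ is measured by $m_p=\max_i\sum_j|\sigma_{u,ij}|^q$, where $0^0=0$. The relative Frobenius norm is $\|A\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F$.

\subsection{Double-POET Procedure}

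For a symmetric matrix $S$, let $\Gamma$ be the diagonal matrix of its $k$ largest eigenvalues, and let $V$ hold corresponding orthonormal eigenvectors. When these eigenvalues are nonnegative, we call $V\Gamma^{1/2}$ the \emph{rank-$k$ loading matrix} of $S$. Starting from $\hS=T^{-1}\sum_t(y_t-\bar y)(y_t-\bar y)'$, the estimator of \citet{CK23} is computed in four steps.
\begin{enumerate}
\item Let $\hB$ be the rank-$k$ loading matrix of $\hS$.
\item Let $\hLam^j$ be the rank-$r_j$ loading matrix of the $j$th diagonal block of $\hS-\hB\hB'$. Put $\hLam=\diag(\hLam^1,\dots,\hLam^J)$ and $\hS_u=(\widehat\sigma_{u,ij})=\hS-\hB\hB'-\hLam\hLam'$.
\item Form $\SuD$ by replacing each off-diagonal entry of $\hS_u$ with $s_{ij}(\widehat\sigma_{u,ij})I(|\widehat\sigma_{u,ij}|\ge\tau_{ij})$. Here $\tau_{ij}=\tau(\widehat\sigma_{u,ii}\widehat\sigma_{u,jj})^{1/2}$, and the shrinkage functions $s_{ij}=s_{ji}$ satisfy $|s_{ij}(z)-z|\le\tau_{ij}$.
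\item Set $\SD=\hB\hB'+\hLam\hLam'+\SuD$.
\end{enumerate}

\section{Asymptotic Properties}\label{sec:asymp}

We let $p,T\to\infty$ under the following conditions.

\begin{assum}\label{assum}
There are constants $c,a_1,a_2\in(0,1]$ and $d_1,d_2>0$ such that:
\begin{itemize}
\item[(i)] Uniformly in $j$, $p_j\asymp p^c$, $\lambda_{\min}(B'B)\ge d_1p^{a_1}$ and $\lambda_{\min}(\Lambda^{j\prime}\Lambda^j)\ge d_1p^{ca_2}$. Also, $\|B\|_{2,\infty}\le d_2$ and $\|\Lambda\|_{2,\infty}\le d_2$.
\item[(ii)] $\lambda_{\min}(\Sigma_u)\ge d_1$ and $\max_i\sigma_{u,ii}\le d_2$.
\item[(iii)] $\|\hS-\Sigma\|_{\max}=O_P(\sqrt{\log p/T})$.
\end{itemize}
\end{assum}

\begin{remark}
These conditions follow from those of \citet{CK23}. The bound on $\sigma_{u,ii}$ is weaker than the bound on the eigenvalues of $\Sigma_u$ imposed in their Section 2.2. We do not need their restrictions $a_1>(3+2c)/5$ and $a_2>3/5$. Part (ii) implies that $m_p\ge d_1^q$ and $\|\Sigma_u\|\le\|\Sigma_u\|_\infty\le d_2^{1-q}m_p$.
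\end{remark}

The original theorem is stated in terms of
\[
\omega_T=p^{\frac52(1-a_1)+\frac52c(1-a_2)}\sqrt{\frac{\log p}{T}}
+\frac{1}{p^{\frac52a_1-\frac32+c(\frac52a_2-\frac72)}}+\frac{m_p}{\sqrt{p^{c(5a_2-3)}}}.
\]
For $\tau\asymp\omega_T$ and $m_p\omega_T^{1-q}=o(1)$, it asserts that
\begin{align}
&\|\SuD-\Sigma_u\|_{\max}=O_P(\omega_T),\tag{C1}\label{C1}\\
&\|\SuD-\Sigma_u\|+\|(\SuD)^{-1}-\Sigma_u^{-1}\|=O_P(m_p\omega_T^{1-q}),\tag{C2}\label{C2}\\
&\|\SD-\Sigma\|_{\max}=O_P(\omega_T),\tag{C3}\label{C3}\\
&\|(\SD)^{-1}-\Sigma^{-1}\|=O_P(m_p\omega_T^{1-q}),\tag{C4}\label{C4}\\
&\|\SD-\Sigma\|_\Sigma=O_P(m_p\omega_T^{1-q}+\sqrt p\,\omega_T^2)\quad\text{if }a_1,a_2>3/4.\tag{C5}\label{C5}
\end{align}
These are equations (3.1)--(3.5) of the arXiv version. There, the last term of \eqref{C5} is written out as $\sqrt p$ times the sum of the squares of the three terms of $\omega_T$, which has the same order.

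Our rates for the global and the national loadings are, respectively,
\[
\gamma_T=p^{1-a_1}\sqrt{\frac{\log p}{T}}+\frac1{p^{a_1-c}},\qquad
\delta_T=p^{c(1-a_2)}\gamma_T+\frac{m_p}{p^{ca_2}} .
\]
They satisfy $\gamma_T\le\delta_T\le\omega_T$; see \eqref{compare}. For the inverse, we also need the largest number $\rho\ge0$ such that
\begin{equation}\label{rho}
\|x+z\|\ge\rho\,(\|x\|+\|z\|)\qquad\text{for all }x\in\col(B),\ z\in\col(\Lambda).
\end{equation}
Equivalently, $\rho=\sin(\theta/2)$, where $\theta$ is the smallest angle between the two spaces. We allow $\rho=0$ and read $1/0$ as $\infty$. Finally, let
\[
\mathcal E_M=\{\|\hS-\Sigma\|_{\max}\le M\sqrt{\log p/T}\}.
\]
By Assumption \ref{assum}(iii), the probability of this event is arbitrarily close to one when $M$ is large. The next theorem is deterministic on $\mathcal E_M$.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{assum} holds, $\delta_T\lesssim\tau$ and $m_p\tau^{1-q}=o(1)$. Fix $M>0$. For all large $p$ and $T$, on $\mathcal E_M$,
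\begin{equation}\label{r:max}
\|\SuD-\Sigma_u\|_{\max}+\|\SD-\Sigma\|_{\max}\lesssim\tau .
\end{equation}
Moreover, there is a constant $C_M$ such that, if $\tau\ge C_M\delta_T$, then also
\begin{align}
&\|\SuD-\Sigma_u\|+\|(\SuD)^{-1}-\Sigma_u^{-1}\|\lesssim m_p\tau^{1-q},\label{r:op}\\
&\|\SD-\Sigma\|_\Sigma\lesssim m_p\tau^{1-q}+p^{1/2}\gamma_T^2+p^{c/2}\delta_T^2,\label{r:rel}\\
&\|(\SD)^{-1}-\Sigma^{-1}\|\lesssim m_p\tau^{1-q}+\delta_T\min\{\|\Lambda\|,\ \|\Sigma_u\|/\rho\}.\label{r:inv}
\end{align}
The implied constants may depend on $M$.
\end{thm}

\begin{cor}\label{cor}
Suppose that Assumption \ref{assum} holds, $m_p\omega_T^{1-q}=o(1)$, and $\tau\asymp\omega_T$ with a sufficiently large constant. Then \eqref{C1}, \eqref{C2}, \eqref{C3} and \eqref{C5} hold, the last without the restriction $a_1,a_2>3/4$. Assertion \eqref{C4} holds if $\rho$ is bounded away from zero. It also holds if $a_2\le3/4$ and $\|\Lambda\|^2\lesssim p^{ca_2}$.
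\end{cor}

\begin{remark}\label{rem:constant}
``Sufficiently large'' means that $\tau\ge C_M\delta_T$, where $M$ is chosen for the desired confidence level. One constant serves all levels if $P(\mathcal E_M)\to1$ for some $M$, as it does for independent sub-Gaussian data. No such requirement is needed for \eqref{C1} and \eqref{C3}. It is automatic when $a_2<1$, since then $\delta_T=o(\omega_T)$. The original statement leaves the constant implicit, but \eqref{C2} can fail when it is small; see Appendix \ref{app:constant}.
\end{remark}

\begin{remark}
The bound \eqref{r:rel} improves on \eqref{C5} even for strong factors. If $a_1=a_2=1$, $q=0$ and $m_p=O(1)$, it gives
\[
\|\SD-\Sigma\|_\Sigma=O_P\left(\sqrt{\frac{\log p}{T}}+\frac1{p^{1-c}}+\frac1{p^c}+\frac{\sqrt p\log p}{T}+\frac1{p^{\frac32-2c}}\right).
\]
The term $p^{1/2-2c}$ in \eqref{C5} is absent, so consistency no longer requires $c>1/4$.
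\end{remark}

\subsection{Collinearity between the Global and Local Factor Loadings}

The original hypotheses allow the global loadings to lie in or near the span of the national loadings. This happens, for example, when every asset has unit exposure to the world factor and to its own country's factor. In that case \eqref{C4} can fail.

\begin{thm}\label{thm:counter}
Let $n=16T$, $J=p_j=n$, $p=n^2$ and $k=r_j=1$. Let $\Lambda^j=\one_n$ and $\Sigma_u=I_p$, and let $B$ be any vector with $\|B-\one_p\|_{\max}\le n^{-1/2}$. Suppose that all factors and errors are independent standard normal variables. Then the hypotheses of Theorem 3.1 of \citet{CK23} hold with $a_1=a_2=1$, $c=1/2$, $q=0$, $m_p=1$ and $\omega_T\to0$. However, with probability at least $1-2ne^{-T/2}$,
\begin{equation}\label{lower}
\|(\SD)^{-1}-\Sigma^{-1}\|\ge1/4
\end{equation}
for every choice of thresholds that makes $\SuD$ positive definite.
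\end{thm}

Assertion \eqref{C2} makes $\SuD$ positive definite with probability tending to one. Thus no choice of $\tau$ makes both \eqref{C2} and \eqref{C4} true in this model. The theorem covers vectors $B$ outside $\col(\Lambda)$, so assuming that $(B,\Lambda)$ has full column rank would not help. In this example $\delta_T\|\Lambda\|\asymp\sqrt{\log p}$, so the term $\delta_T\|\Lambda\|$ in \eqref{r:inv} is attained up to a logarithmic factor.

\begin{remark}
The gap in the original proof is the second use of the Woodbury formula, which is treated by analogy with the first. The first relies on a positive lower bound for $\lambda_{\min}(\Sigma_u^{-1})$. The corresponding quantity in the second is $\lambda_{\min}((\Lambda\Lambda'+\Sigma_u)^{-1})$, which tends to zero. For $B=\one_p$ above, $B'(\Lambda\Lambda'+\Sigma_u)^{-1}B=p/(n+1)$, whereas the argument needs order $p$. The orthogonality condition in Section 3.2 of \citet{CK23} gives $\rho=1/\sqrt2$ and excludes the counterexample.
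\end{remark}

\section{Conclusion}\label{sec:concl}

The convergence rates of Double-POET follow from one lemma on principal component loadings, used at two levels. This route is shorter than the analysis of individual eigenvectors and gives sharper bounds. It also separates the two estimation problems. The covariance rates need no condition relating the global and national loading spaces, whereas the inverse can be inconsistent when those spaces nearly intersect.

\begin{thebibliography}{99}

\bibitem[Bai(2003)]{Bai03}
\textsc{Bai, J.} (2003): ``Inferential theory for factor models of large dimensions,'' \emph{Econometrica}, 71, 135--171.

\bibitem[Bai and Ng(2002)]{BN02}
\textsc{Bai, J. and S. Ng} (2002): ``Determining the number of factors in approximate factor models,'' \emph{Econometrica}, 70, 191--221.

\bibitem[Bai and Ng(2020)]{BN20}
\textsc{Bai, J. and S. Ng} (2020): ``Simpler proofs for approximate factor models of large dimensions,'' arXiv:2008.00254.

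\bibitem[Bickel and Levina(2008)]{BL08}
\textsc{Bickel, P. J. and E. Levina} (2008): ``Covariance regularization by thresholding,'' \emph{The Annals of Statistics}, 36, 2577--2604.

\bibitem[Cape et~al.(2019)]{CTP19}
\textsc{Cape, J., M. Tang, and C. E. Priebe} (2019): ``The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics,'' \emph{The Annals of Statistics}, 47, 2405--2439.

\bibitem[Choi and Kim(2023)]{CK23}
\textsc{Choi, S. H. and D. Kim} (2023): ``Large volatility matrix analysis using global and national factor models,'' \emph{Journal of Econometrics}, 235, 1917--1933. Statements are quoted from arXiv:2208.12323.

\bibitem[Choi and Kim(2024)]{CK24}
\textsc{Choi, S. H. and D. Kim} (2024): ``Large global volatility matrix analysis based on observation structural information,'' arXiv:2305.01464.

\bibitem[Davidson and Szarek(2001)]{DS01}
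\textsc{Davidson, K. R. and S. J. Szarek} (2001): ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, North-Holland, 317--366.

\bibitem[Davis and Kahan(1970)]{DK70}
\textsc{Davis, C. and W. M. Kahan} (1970): ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM Journal on Numerical Analysis}, 7, 1--46.

\bibitem[Fan et~al.(2008)]{FFL08}
\textsc{Fan, J., Y. Fan, and J. Lv} (2008): ``High dimensional covariance matrix estimation using a factor model,'' \emph{Journal of Econometrics}, 147, 186--197.

\bibitem[Fan et~al.(2013)]{FLM13}
\textsc{Fan, J., Y. Liao, and M. Mincheva} (2013): ``Large covariance estimation by thresholding principal orthogonal complements,'' \emph{Journal of the Royal Statistical Society, Series B}, 75, 603--680.

\bibitem[Fan et~al.(2018)]{FWZ18}
\textsc{Fan, J., W. Wang, and Y. Zhong} (2018): ``An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation,'' \emph{Journal of Machine Learning Research}, 18, 1--42.

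\bibitem[Rothman et~al.(2009)]{RLZ09}
\textsc{Rothman, A. J., E. Levina, and J. Zhu} (2009): ``Generalized thresholding of large covariance matrices,'' \emph{Journal of the American Statistical Association}, 104, 177--186.

\end{thebibliography}

\appendix
\section{Appendix}\label{app}

\subsection{Proof of Theorem \ref{thm:main}}

We begin with the lemma on a single principal component step.

\begin{lem}\label{lem}
Let $S=A+N$, where $A=LL'$, $L$ has $k$ columns, $\lambda_{\min}(L'L)\ge\lambda>0$, and $N$ is symmetric with $\|N\|_\infty\le\epsilon\lambda/2$ for some $\epsilon\le1/2$. Let $\hL=V\Gamma^{1/2}$ be the rank-$k$ loading matrix of $S$, and put $\hA=\hL\hL'$ and $\ell=\|L\|_{2,\infty}$.
\begin{itemize}
\item[(i)] For some orthogonal matrix $O$, $\|\hL-LO\|_{2,\infty}\le4\epsilon\ell$. Consequently, $\|\hA-A\|_{\max}\le16\epsilon\ell^2$.
\item[(ii)] $\hA-A=\hA X+YA$ for some matrices with $\|X\|\le\epsilon$ and $\|Y\|\le\epsilon$.
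\end{itemize}
\end{lem}

\begin{proof}
By Weyl's inequality, the $k$ largest eigenvalues of $S$ are at least $\lambda/2$, and the others are at most $\|N\|$ in absolute value. In particular, $\|N\|_\infty\|\Gamma^{-1}\|\le\epsilon$.

(i) Put $H=L'V\Gamma^{-1/2}$. The equations $S\hL=\hL\Gamma$ and $V'SV=\Gamma$ can be written as
\[
\hL=LH+N\hL\Gamma^{-1},\qquad H'H=I-\Gamma^{-1/2}V'NV\Gamma^{-1/2}.
\]
By the second, each singular value $h$ of $H$ satisfies $|h-1|\le|h^2-1|\le\epsilon$. Replacing the singular values by $1$ gives an orthogonal $O$ with $\|H-O\|\le\epsilon$. Let $D=\hL-LO$. The first equation and \eqref{norms} give
\[
\|D\|_{2,\infty}\le\epsilon\ell+\epsilon\|\hL\|_{2,\infty}\le2\epsilon\ell+\tfrac12\|D\|_{2,\infty},
\]
so $\|D\|_{2,\infty}\le4\epsilon\ell$. The entrywise bound follows from \eqref{norms} and
\begin{equation}\label{expand}
\hA-A=LOD'+DO'L'+DD'.
\end{equation}

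(ii) Put $P=VV'$. Since $\hA=PS$, we have $\hA-A=PN-(I-P)A$. The identity therefore holds with $X=V\Gamma^{-1}V'N$ and $Y=-(I-P)AA^+$, where $A^+$ is the pseudoinverse. Clearly $\|X\|\le\epsilon$, and $\|Y\|\le\|(I-P)(S-N)\|/\lambda\le2\|N\|/\lambda\le\epsilon$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
We work on $\mathcal E_M$. Since $m_p\ge d_1^q$, the hypotheses give $\tau=o(1)$ and $\gamma_T\le\delta_T=o(1)$. It follows that $m_p=o(p^c)$ and $\delta_T\lesssim\delta_T\|\Sigma_u\|\lesssim m_p\tau^{1-q}$.

\emph{Loadings.} Write $\hS=BB'+N$, where $N=\Lambda\Lambda'+\Sigma_u+(\hS-\Sigma)$. Each row of $\Lambda\Lambda'$ has $O(p^c)$ nonzero entries, all bounded. Hence
\[
\|N\|_\infty\lesssim p^c+m_p+p\sqrt{\log p/T}\lesssim p^{a_1}\gamma_T .
\]
Lemma \ref{lem} applies with $\epsilon\asymp\gamma_T$ and gives an orthogonal $O_1$ such that
\begin{equation}\label{global}
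\|\hB-BO_1\|_{2,\infty}+\|\hB\hB'-BB'\|_{\max}\lesssim\gamma_T .
\end{equation}
The $j$th diagonal block of $\hS-\hB\hB'$ is $\Lambda^j\Lambda^{j\prime}+N^j$, where $N^j$ is the corresponding block of $\Sigma_u+(\hS-\Sigma)-(\hB\hB'-BB')$. By \eqref{global},
\[
\|N^j\|_\infty\lesssim m_p+p^c\gamma_T=p^{ca_2}\delta_T .
\]
Lemma \ref{lem} applies to every block with a common $\epsilon\asymp\delta_T$. It gives a block diagonal orthogonal $O_2$ such that
\begin{equation}\label{local}
\|\hLam-\Lambda O_2\|_{2,\infty}+\|\hLam\hLam'-\Lambda\Lambda'\|_{\max}\lesssim\delta_T .
\end{equation}

\emph{Bounds \eqref{r:max} and \eqref{r:op}.} By \eqref{global} and \eqref{local}, $\|\hS_u-\Sigma_u\|_{\max}\lesssim\delta_T$. Thus $d_1\tau/2\le\tau_{ij}\le2d_2\tau$ for large $p$ and $T$. Thresholding moves an entry by at most $\tau_{ij}$, and \eqref{r:max} follows.

Choose $C_M$ so that $\tau\ge C_M\delta_T$ implies $\|\hS_u-\Sigma_u\|_{\max}\le d_1\tau/4$. If $|\sigma_{u,ij}|<d_1\tau/4$, then $i\ne j$ and $|\widehat\sigma_{u,ij}|<\tau_{ij}$, so this entry is set to zero. Together with \eqref{r:max}, this shows that
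\[
|(\SuD-\Sigma_u)_{ij}|\lesssim\min\{|\sigma_{u,ij}|,\tau\}\le|\sigma_{u,ij}|^q\tau^{1-q}\qquad\text{for all }i,j.
\]
Summing over a row gives $\|\SuD-\Sigma_u\|\lesssim m_p\tau^{1-q}=o(1)$. Hence $\SD\succeq\SuD\succeq(d_1/2)I$, and the inverses of $\Sigma$, $\Sigma_u$, $\SD$ and $\SuD$ all have norm at most $2/d_1$. The identity
\begin{equation}\label{resolvent}
R^{-1}-Q^{-1}=Q^{-1}(Q-R)R^{-1}
\end{equation}
completes the proof of \eqref{r:op}.

\emph{Bound \eqref{r:rel}.} Let $(L,\hL,O)$ be $(B,\hB,O_1)$ or $(\Lambda,\hLam,O_2)$, and let $D=\hL-LO$. Since $LL'\preceq\Sigma$, we have $\|\Sigma^{-1/2}L\|\le1$. By \eqref{expand},
\[
\|\hL\hL'-LL'\|_\Sigma\lesssim p^{-1/2}\|D\|_F+p^{-1/2}\|DD'\|_F .
\]
The first term is at most $\|D\|_{2,\infty}\lesssim\delta_T$. For $L=B$, the matrix $DD'$ has $p^2$ entries of size $O(\gamma_T^2)$. For $L=\Lambda$, it is block diagonal and has $O(p^{1+c})$ nonzero entries of size $O(\delta_T^2)$. So the second term is $O(p^{1/2}\gamma_T^2)$ or $O(p^{c/2}\delta_T^2)$, respectively. Adding $\|\SuD-\Sigma_u\|_\Sigma\lesssim\|\SuD-\Sigma_u\|$ gives \eqref{r:rel}.

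\emph{Bound \eqref{r:inv}.} Let $A_1=BB'$ and $A_2=\Lambda\Lambda'$, and define $\hA_1$ and $\hA_2$ likewise. Lemma \ref{lem}(ii), applied blockwise for $A_2$, gives
\begin{equation}\label{mult}
\hA_l-A_l=\hA_lX_l+Y_lA_l,\qquad\text{that is,}\qquad \hA_l=(I+Y_l)A_l(I-X_l)^{-1},
\end{equation}
where $\|X_l\|,\|Y_l\|\le\epsilon\le1/2$ and $\epsilon\asymp\delta_T$. Substituting the first form into \eqref{resolvent} with $Q=\SD$ and $R=\Sigma$, we obtain
\[
\|(\SD)^{-1}-\Sigma^{-1}\|\lesssim m_p\tau^{1-q}+\delta_T(K+\widehat K),
\]
where $K=\max_l\|A_l\Sigma^{-1}\|$ and $\widehat K=\max_l\|\hA_l(\SD)^{-1}\|$. We bound these in two ways, both starting from
\begin{equation}\label{sum}
\|A_1\Sigma^{-1}+A_2\Sigma^{-1}\|=\|I-\Sigma_u\Sigma^{-1}\|\lesssim\|\Sigma_u\| .
\end{equation}
The same bound holds for the estimated matrices, because $\|\SuD\|\lesssim\|\Sigma_u\|$.

First, $\|A_2\Sigma^{-1}\|\le\|\Lambda\|\,\|\Lambda'\Sigma^{-1/2}\|\,\|\Sigma^{-1/2}\|\lesssim\|\Lambda\|$, so \eqref{sum} gives $K\lesssim\|\Lambda\|+\|\Sigma_u\|$. The same holds for $\widehat K$, since $\hA_2\preceq\SD$ and $\|\hLam\|^2\le3\|\Lambda\|^2$ by \eqref{mult}. This proves \eqref{r:inv} with the first term of the minimum.

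For the second term we may assume $\rho>2\epsilon$. Otherwise $\delta_T\|\Sigma_u\|/\rho\gtrsim1$, and the claim holds because both inverses are bounded. For any vector $v$, we have $A_1\Sigma^{-1}v\in\col(B)$ and $A_2\Sigma^{-1}v\in\col(\Lambda)$. Thus \eqref{rho} and \eqref{sum} give $K\lesssim\|\Sigma_u\|/\rho$. By \eqref{mult}, any $\hat x\in\col(\hB)$ and $\hat z\in\col(\hLam)$ can be written as $(I+Y_1)x$ and $(I+Y_2)z$ with $x\in\col(B)$ and $z\in\col(\Lambda)$. Therefore,
\[
\|\hat x+\hat z\|\ge(\rho-\epsilon)(\|x\|+\|z\|)\ge\frac\rho3(\|\hat x\|+\|\hat z\|),
\]
and the same argument gives $\widehat K\lesssim\|\Sigma_u\|/\rho$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

Put $\alpha=p^{1-a_1}\ge1$, $\beta=p^{c(1-a_2)}\ge1$ and $e=\sqrt{\log p/T}+p^{c-1}$. Then
\begin{equation}\label{compare}
\gamma_T=\alpha e,\qquad\delta_T=\alpha\beta e+\beta\frac{m_p}{p^c},\qquad
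\omega_T=(\alpha\beta)^{5/2}e+\beta^{5/2}\frac{m_p}{p^c}\ge\beta^{3/2}\delta_T .
\end{equation}
Hence Theorem \ref{thm:main} applies with $\tau\asymp\omega_T$, and \eqref{r:max}--\eqref{r:rel} give \eqref{C1}--\eqref{C3} and \eqref{C5}. If $\rho\gtrsim1$, then $\delta_T\|\Sigma_u\|/\rho\lesssim m_p\omega_T$. If $a_2\le3/4$ and $\|\Lambda\|^2\lesssim p^{ca_2}$, then $\|\Lambda\|\lesssim\beta^{3/2}$, so $\delta_T\|\Lambda\|\lesssim\omega_T$. In either case \eqref{r:inv} gives \eqref{C4}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:counter}}

The loadings are bounded, $B'B/p\to1$ and $\Lambda^{j\prime}\Lambda^j/p_j=1$. The observations are independent Gaussian vectors with bounded coordinate variances, and $\log p=o(T)$. Bernstein's inequality and a union bound therefore give $P(\mathcal E_M)\to1$ for some $M$. Also, $\omega_T=\sqrt{\log p/T}+2/n\to0$. The remaining conditions of \citet{CK23} are met, since $a_1>\max\{(3+2c)/5,ca_2\}$, $a_2>3/5$ and $m_p=o(p^{c(5a_2-3)/2})$.

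We prove \eqref{lower} by comparing the $(J+1)$th eigenvalues of $\Sigma$ and $\SD$. We may assume $T\ge3$, as the probability bound is otherwise vacuous. The matrix $W=(B,\Lambda)$ has $J+1$ columns, and $W(1,-1,\dots,-1)'=B-\one_p$. Therefore,
\begin{equation}\label{popeig}
\lambda_{J+1}(\Sigma)=1+\lambda_{\min}(W'W)\le1+\frac{p/n}{J+1}\le2 .
\end{equation}

Let the columns of $Q$ be an orthonormal basis of $\one_T^\perp$, and put $Z=T^{-1/2}(y_1,\dots,y_T)Q$. Then $\hS=ZZ'$, and the $T-1$ columns of $\sqrt T Z$ are independent $\mathcal N(0,\Sigma)$ vectors. The rows of $Z$ in group $j$ form $Z^j=T^{-1/2}(\Sigma^j)^{1/2}\Xi^j$. Here $\Sigma^j\succeq I$ is the $j$th diagonal block of $\Sigma$, and $\Xi^j$ is an $n\times(T-1)$ matrix of independent standard normal variables.

For $m\le n$ and $t>0$, the smallest singular value of an $n\times m$ standard Gaussian matrix is at least $\sqrt n-\sqrt m-t$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{DS01}. Take $t=\sqrt T$ and use a union bound. With probability at least $1-2ne^{-T/2}$,
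\begin{equation}\label{smin}
\|Z^jv\|\ge2\|v\|\qquad\text{for all }j\le J\text{ and }v\in\mathbb R^{T-1}.
\end{equation}

Suppose that \eqref{smin} holds. We have $\hB=Zg$ for a leading unit right singular vector $g$ of $Z$. The $j$th diagonal block of $\hS-\hB\hB'$ is then $Z^j(I-gg')Z^{j\prime}$, which is nonzero. Hence $\hLam^j=Z^jh_j$, where $h_j$ is a leading unit right singular vector of $Z^j(I-gg')$ and is thus orthogonal to $g$. For $\widehat W=(\hB,\hLam)$ and any $x=(x_0,\dots,x_J)'$,
\[
\|\widehat Wx\|^2=\sum_{j=1}^J\|Z^j(x_0g+x_jh_j)\|^2\ge4\sum_{j=1}^J(x_0^2+x_j^2)\ge4\|x\|^2 .
\]
If $\SuD$ is positive definite, so is $\SD=\widehat W\widehat W'+\SuD$, and $\lambda_{J+1}(\SD)\ge4$. The $(J+1)$th smallest eigenvalue of $(\SD)^{-1}$ is then at most $1/4$. By \eqref{popeig}, that of $\Sigma^{-1}$ is at least $1/2$. Weyl's inequality gives \eqref{lower}. \hfill$\square$

\subsection{Proof for Remark \ref{rem:constant}}\label{app:constant}

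Take the model of Theorem \ref{thm:counter} with $B=\one_p$, but drop the relation $n=16T$. The largest eigenvalue of $\Sigma$ is $p+n+1$. It is simple, with eigenvector $\one_p/\sqrt p$. If $\hS$ were equal to $\Sigma$, every between-group entry of $\hS_u$ would equal $-(n+1)/n^2$. For fixed $n$, $\hS\to\Sigma$ in probability as $T\to\infty$. By continuity, we can let $T=T(n)$ grow so fast that these entries are uniformly $-(1+o_P(1))/n$ and $\omega_T=(2+o(1))/n$.

Now use hard thresholding with $\tau=\omega_T/4$. By \eqref{r:max}, $\tau_{ij}=(1+o_P(1))/(2n)$ uniformly, and the within-group entries of $\SuD-\Sigma_u$ are uniformly $O_P(1/n)$. With probability tending to one, all between-group entries are kept. Thus
\[
\|\SuD-\Sigma_u\|\ge p^{-1}|\one_p'(\SuD-\Sigma_u)\one_p|=(1+o_P(1))\,n ,
\]
and \eqref{C2} fails. \hfill$\square$

\end{document}
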